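# Priority Rules That Survive Overtaking: Finite Horizon Optimality for Commutative Bandits without Deferrable Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon bandit problems with identical arms on an ordered state space. One arm is observed per period, the observed and idle transition kernels commute, and the one-step gain is nondecreasing in the state. Washburn and Schneider showed that observing the highest arm is optimal when that decision is deferrable, which forbids a lower arm to overtake it. We ask how much overtaking can be allowed. For deterministic, order preserving idle motion, we give a test on two arms that certifies optimality for any number of arms. For the same idle motion, the rule is optimal at every horizon whenever the observed kernel is stochastically monotone, even with exogenous arrivals. Random idle motion is allowed if its kernel is totally positive of order two and an observation adds a commuting step that cannot overtake. With random idle motion, monotonicity of both kernels suffices for two arms or two periods, but can fail for three arms and three periods.

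## 1. INTRODUCTION

A sensor that must divide a fixed number of looks among several targets faces a finite horizon bandit problem. Each target is an arm, whose state follows one transition kernel when it is observed and another when it is idle. The usual practical policy ranks the states and always observes the highest arm. This paper concerns conditions under which such a priority rule is exactly optimal.

If idle arms are frozen and rewards are geometrically discounted over an infinite horizon, Gittins's theorem [8] reduces the question to monotonicity of an index. That approach is taken in [2], [10], [12]. It is not available for a finite horizon, because the index theorem depends on geometric discounting [4]. Exact finite horizon results have instead used special structure. Examples are two-armed Bayesian problems [3], [7], problems with one distinguished arm [6], [15], queues without feedback [5], and channels whose state is revealed by a look [1], [14]. A survey is given in [13, Section 7].

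Washburn and Schneider [16] found a general sufficient condition. A strategy is optimal if it is optimal at the last step, the transitions commute, and its decisions are deferrable. In its checkable form, deferrability says that the highest arm is still highest after a lower arm has been observed. This excludes even a random walk with Gaussian steps. The authors close by asking whether their conditions can be generalized to cover more priority rules.

We ask how much overtaking a priority rule can tolerate. Throughout, the arms are identical, the kernels commute, and the one-step gain is nondecreasing. Our first three results assume that idle arms are frozen or move by a common nondecreasing map.

- Theorem 1 replaces deferrability by a monotonicity test on a *two-arm* quantity. Passing the test proves optimality for every number of arms.
- Theorem 2 shows that any stochastically monotone observed kernel makes the rule optimal, for every horizon, every number of arms and every exogenous arrival sequence. Jumps may have any size.
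- Theorem 3 gives a weakening of deferrability that constrains only upward moves. For finite frozen arms, it is the weakest sufficient condition that depends only on the ratios of the upward transition probabilities.

Theorem 4 lets idle arms overtake one another at random, under a total positivity assumption. Proposition 2 shows that this assumption cannot be reduced to stochastic monotonicity.

Two of our tools are classical. Lemma 1 is a many-arm form of the difference recursion used for two-armed bandits by Feldman [7] and Berry [3], and the two-arm part of Proposition 2 follows their style of argument. The last step in the proof of Theorem 4 is the standard composition argument for totally positive kernels, as in [9]. The passage from two arms to many rests on Lemma 2, a finite horizon counterpart of the fact that lower-index arms play no role in Gittins's interchange argument. To our knowledge, Theorem 2 is new for three or more arms even when idle arms are frozen.

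Section 2 gives the general test. Section 3 treats classes of arms, and Section 4 gives three sensor management examples. All proofs are in the Appendix.

## 2. SUFFICIENT CONDITION

Each arm has a state in a Borel set $\mathbf X\subset\mathbb R$. At each time $t=0,\dots,T-1$, one arm $U(t)$ is observed and moves according to a Markov kernel $p$. The other arms move according to a kernel $q$, and all moves are independent. We write $pf(x)=\int f(u)\,p(x,du)$.

Fix a bounded function $g$, called the gain, and put $g_k=q^{k-1}g$. The objective is to maximize

$$E\sum_{t=0}^{T-1} g_{T-t}\big(X_{U(t)}(t)\big). \tag{1}$$

Our standing assumptions are

$$pq=qp,\qquad g\text{ is nondecreasing}. \tag{2}$$

REMARK 1 If $q$ is the identity $I$, then (1) is the classical undiscounted bandit objective. For general $q$, it includes the terminal reward $\sum_i r(X_i(T))$ of [16]. Indeed, the expected increment of $\sum_i q^{T-t}r(X_i(t))$ at time $t$ is $(p-q)q^{T-t-1}r(X_{U(t)}(t))$. By commutativity, the expected terminal reward therefore differs by a constant from (1) with

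$$g=(p-q)r. \tag{3}$$

Thus (2) expresses the commutativity and terminal optimality conditions of [16].

Where stated, we allow **arrivals**: a finite list $A_k$ of new arms joins the system when $k$ decisions remain. We treat these lists as fixed. The rule below does not use future arrivals, so conditioning extends its optimality to any exogenous random arrival sequence that is independent of the transition noise.

The symbols $x^p$ and $x^q$ denote draws from $p(x,\cdot)$ and $q(x,\cdot)$. For a list $z$, the notation applies entry by entry. Draws for different arms are independent.

DEFINITION 1 The **priority rule** observes an arm whose state is largest. Let $J_k(x)$ be its value from the list $x$ with $k$ decisions remaining, with $J_0=0$. The value of observing arm $i$ once and then following the rule is

$$Q_{k,i}(x)=g_k(x_i)+E\,J_{k-1}(x_i^p,x_{-i}^q,A_{k-1}). \tag{4}$$

The **loss** from observing an arm in state $y$, when the other arms form the list $z$, is

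$$\rho_k(y;z)=J_k(y,z)-Q_{k,1}(y,z). \tag{5}$$

The function $J_k$ is symmetric, so ties may be broken arbitrarily. The loss vanishes when no entry of $z$ exceeds $y$, and

$$\rho_1(y;z)=g(\max(y,z))-g(y). \tag{6}$$

If all losses with $k\le T$ are nonnegative, then $J$ solves the dynamic programming equations and the priority rule is optimal.

LEMMA 1 *Let $D_k(x,y;z)=Q_{k,1}(x,y,z)-Q_{k,2}(x,y,z)$. For $k\ge1$,*

$$D_{k+1}(x,y;z)=E\,\rho_k(y^q;x^p,z^q,A_k)-E\,\rho_k(x^q;y^p,z^q,A_k). \tag{7}$$

When $x$ is the highest state and $y<x$, deferrability makes the last term of (7) vanish. We keep this term and control it. For the following class of idle kernels, it does not depend on $z$.

DEFINITION 2 The idle motion is **order preserving** if $x^q=\phi(x)$ for a nondecreasing map $\phi:\mathbf X\to\mathbf X$. In that case the **overtaking premium** is

$$b_k(w,y)=E\,\rho_k(\phi(w);y^p,A_k). \tag{8}$$

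Frozen arms and the tracking model of [16] both have order preserving idle motion.

LEMMA 2 *Suppose that the idle motion is order preserving.*

*(i) The loss $\rho_k(y;z)$ is unchanged when entries of $z$ that are at most $y$ are deleted.*

*(ii) If neither $y$ nor any entry of $z$ exceeds $w$, then*

$$\rho_{k+1}(y;w,z)=E\,\rho_k(\phi(y);w^p,\phi(z),A_k)-b_k(w,y). \tag{9}$$

THEOREM 1 *Suppose that the idle motion is order preserving and there are no arrivals. Suppose also that, for every $w$ and every $1\le k<T$, the premium $b_k(w,y)$ is nondecreasing in $y$ on $\{y\le w\}$. Then the priority rule is optimal for every number of arms and every horizon up to $T$.*

REMARK 2 Without arrivals, the premium is determined by the two-arm problem. It is computed from (6), (8) and

$$\rho_{k+1}(y;w)=\big[b_k(y,w)-b_k(w,y)\big]\mathbf 1\{y<w\}. \tag{10}$$

For $s$ states the test takes $O(s^3T)$ operations, whatever the number of arms. Deferrability in the form [16, (16)] says that $y^p\le\phi(w)$ almost surely whenever $y<w$. It therefore forces $b_k(w,y)=0$ for all $y<w$.

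One might hope that optimality for two arms is itself a sufficient test. It is not.

PROPOSITION 1 *There is a five-state arm with $q=I$ for which the priority rule is optimal for two arms at every horizon, but is not optimal for three arms at horizon three.*

## 3. APPLICATIONS TO CLASSES OF ARMS

A kernel $p$ is **stochastically monotone** if $pf$ is nondecreasing for every bounded nondecreasing $f$. Examples include random walks with any step distribution, reflected random walks, and first order autoregressions with a nonnegative coefficient.

THEOREM 2 *Suppose that the idle motion is order preserving and $p$ is stochastically monotone. Then the priority rule is optimal for every number of arms, every initial state, every horizon and every arrival sequence.*

REMARK 3 When $q=I$, the rule maximizes every expected partial sum of the rewards $g(X_{U(t)}(t))$ simultaneously. By summation by parts, it is optimal for every summable, nonnegative, nonincreasing discount sequence. The index theorem gives only the geometric case.

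Stochastic monotonicity restricts downward moves, whereas deferrability does not. The next result gives a weakening of deferrability that still leaves downward moves free.

DEFINITION 3 Suppose that the idle motion is order preserving. **Overtaking is ordered** if

$$p(y,B)\le p(x,B)\quad\text{for all } y<x \text{ and all Borel } B\subset(\phi(x),\infty). \tag{11}$$

Deferrability is the special case in which the left side of (11) is zero.

THEOREM 3 *Suppose that the idle motion is order preserving and there are no arrivals.*

*(i) If overtaking is ordered, then the priority rule is optimal for every number of arms and every horizon.*

*(ii) Let $\mathbf X$ be finite and $q=I$, and suppose that $p$ violates (11). Then there are $\varepsilon>0$ and a kernel $\tilde p$ with $\tilde p(x,u)=\varepsilon p(x,u)$ for all $u>x$ such that, under $\tilde p$, the priority rule is not optimal for two arms, some nondecreasing gain and some horizon.*

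We now turn to random idle motion. Idle arms can then pass one another, and Lemma 2 no longer applies.

DEFINITION 4 The kernel $q$ is **totally positive of order two** (TP2) if it has a density $q(x,u)$ with respect to a $\sigma$-finite measure such that

$$q(x,u)q(y,v)\ge q(x,v)q(y,u)\quad\text{for } x>y,\ u>v. \tag{12}$$

THEOREM 4 *Suppose that $q$ is TP2 and that $p=aq=qa$, where the Markov kernel $a$ satisfies*

$$a\big(y,(x,\infty)\big)=0\quad\text{for all states } y<x. \tag{13}$$

*Then the priority rule is optimal for every number of arms, every horizon and every arrival sequence.*

On the integers, (13) lets the extra step due to an observation go up by one or down by any amount.

Theorems 2 and 4 suggest that it might be enough for both kernels to be stochastically monotone. This fails as soon as there are three arms and three periods.

PROPOSITION 2 *Suppose that $p$ and $q$ are stochastically monotone and there are no arrivals.*

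*(i) The priority rule is optimal if there are two arms or if $T\le2$.*

*(ii) It can fail for three arms and $T=3$, even when $p$ and $q$ are random walks on $\mathbb Z$ and $p=aq=qa$ with $a$ satisfying (13).*

REMARK 4 In the example for (ii), $p$ moves only downward. The example therefore satisfies conditions (41) and (42) of [16, Corollary 1], which move the observed arm and hold the others fixed. It is also commutative and terminally optimal. Hence those two conditions cannot stand in for deferrability when $q\ne I$. This does not affect Theorem 1 of [16].

## 4. SENSOR MANAGEMENT EXAMPLES

Each example below permits overtaking, so the checkable deferrability conditions of [16] do not cover it.

### A. Information Gain with Gaussian Measurements

There are $n$ objects with independent classes $Z_i\in\{-1,1\}$ and arbitrary prior probabilities in $(0,1)$. A look at object $i$ returns $\mu Z_i$ plus independent standard Gaussian noise, where $\mu>0$. The goal is to minimize the expected entropy of the joint posterior after $T$ looks.

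A standard heuristic, in the spirit of Kastella's discrimination gain [11], chooses the look with the greatest expected information gain. Here that means looking at the object whose posterior is closest to $1/2$.

PROPOSITION 3 *This greedy policy is optimal for all $n$, $T$, $\mu$ and priors.*

### B. Tracking with Unreliable Updates

In the tracking model of [16], the error level of an idle track grows by a constant $\Lambda$, and that of an observed track changes by another constant. Suppose instead that an observed track changes by an independent copy of a bounded random variable $\xi$. We allow $\xi>\Lambda$, so a false association can make a look harmful. Let the terminal reward $r$ be Borel and locally bounded on $\mathbb R$.

PROPOSITION 4 *If $E\,r(x+\xi)-r(x+\Lambda)$ is nondecreasing in $x$, then observing the track with the largest error is optimal for all $n$ and $T$. In particular, this holds for $r(x)=-x^2$ whenever $E\xi\le\Lambda$.*

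### C. Classification with a Background Sensor

Take the binary classification problem of [16]. The classes are independent with priors $1/2$, each measurement is wrong with probability $0<\varepsilon<1/2$, and the reward is the number of objects correctly classified at time $T$.

Add a background sensor that cannot be steered. In each period it gives each object, independently with probability $\gamma$, one further measurement of the same quality. The arms are now restless, and idle objects can change rank.

PROPOSITION 5 *If $\gamma\le1/2$, then pointing the steerable sensor at an object whose posterior is closest to $1/2$ is optimal for all $n$ and $T$.*

## 5. CONCLUSION

Deferrability removes one term from the interchange identity (7). Under order preserving idle motion that term does not depend on the other arms present, and it only needs to be monotone. This gives finite horizon optimality for all stochastically monotone arms satisfying (2). Under TP2 idle noise, optimality persists provided the extra step due to an observation cannot overtake.

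These results answer the closing question of [16] in part. They require identical arms and one look per period, and they do not recover the search theorem of [6] or the noncommutative channel results of [1], [14]. Beyond Proposition 2, we make no claim when a look and the idle noise can both cause overtaking. A natural case left open is that of three or more Gaussian random walks whose variance increases under observation.

## APPENDIX. PROOFS OF RESULTS

### A. Proof of Lemma 1

In (4) for $Q_{k+1,1}(x,y,z)$, write $J_k$ as $Q_{k,2}$ plus the loss of the second arm. Since $E\,g_k(y^q)=g_{k+1}(y)$, this gives

$$\begin{aligned}Q_{k+1,1}(x,y,z)={}&g_{k+1}(x)+g_{k+1}(y)+E\,\rho_k(y^q;x^p,z^q,A_k)\\&+E\,J_{k-1}(x^{pq},y^{qp},z^{qq},A_k^q,A_{k-1}).\end{aligned}$$

The corresponding expression for $Q_{k+1,2}(x,y,z)$ has the same first two terms. Its third term is $E\rho_k(x^q;y^p,z^q,A_k)$, and its last term has $(x^{qp},y^{pq})$ in place of $(x^{pq},y^{qp})$. The last terms agree because $pq=qp$. Subtracting gives (7). ∎

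### B. Proof of Lemma 2

Statement (i) holds for $k=1$ by (6). Assume it for $k$.

If $w$ is highest, then $\rho_{k+1}(y;w,z)=D_{k+1}(w,y;z)$. By Lemma 1 this equals

$$E\,\rho_k(\phi(y);w^p,\phi(z),A_k)-E\,\rho_k(\phi(w);y^p,\phi(z),A_k).$$

Every entry of $\phi(z)$ is at most $\phi(w)$, so these entries can be deleted from the second term. This proves (9).

Now consider (i) for $k+1$. If no other arm exceeds $y$, the loss is zero before and after the deletion. Otherwise the highest state $w>y$ is retained, and (9) applies before and after. A deleted entry $v\le y$ appears in (9) only in the first term, as $\phi(v)\le\phi(y)$. By the induction hypothesis it has no effect there. ∎

### C. Proof of Theorem 1

We show by induction on $k\le T$ that $\rho_k(y;z)$ is nonnegative and nonincreasing in $y$ for every list $z$. For $k=1$ this follows from (6). For the empty list the loss is always zero.

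Fix a nonempty list $(w,z)$ with highest entry $w$. On $\{y\le w\}$, the first term of (9) is nonincreasing in $y$, by the induction hypothesis and monotonicity of $\phi$. The subtracted term is nondecreasing by assumption. Hence $\rho_{k+1}(y;w,z)$ is nonincreasing on $\{y\le w\}$. It vanishes on $\{y\ge w\}$, so it is nonincreasing and nonnegative everywhere. ∎

### D. Proof of Proposition 1

Let $\mathbf X=\{0,1,2,3,4\}$ and $g=(0,1,3,3,5)$. From states $0$ and $4$, an observed arm moves to $0$ or $4$ with equal probability. The other moves are deterministic: $1\to2$, $2\to2$ and $3\to1$.

First take two arms. If $1\le y<w$, then $y^p\le w$ and $b_k(w,y)=0$. By (9) and induction, $\rho_k(y;w)\ge0$.

It remains to treat $y=0$. Since $b_k(4,\cdot)=0$, equation (9) gives $\rho_k(w;4)=2^{1-k}(5-g(w))$ for every $w$. In particular $\rho_k(0;4)\ge0$, and $b_k(w,0)=2^{-k}(5-g(w))$. Substituting into (9) gives, in turn,

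$$\rho_k(0;2)=1+2^{2-k},\qquad \rho_k(0;1)=1,\qquad \rho_{k+1}(0;3)=1-2^{1-k}$$

for $k\ge1$. Also $\rho_1(0;3)=3$. All two-arm losses are therefore nonnegative.

Now start three arms at $(3,3,0)$ with $T=3$. The priority rule earns $3+3+1=7$. Observing the third arm first and then following the rule earns $\frac12(5+4)+\frac12(3+3)=7.5$. ∎

### E. Proof of Theorem 2

We show by induction that $\rho_k(y;z)$ is nonnegative, nonincreasing in $y$, and nondecreasing in each entry of $z$. For $k=1$ this follows from (6).

Assume it for $k$, and define for arbitrary $y,w,z$

$$L(y;w,z)=E\,\rho_k(\phi(y);w^p,\phi(z),A_k)-E\,\rho_k(\phi(w);y^p,A_k).$$

We use the induction hypothesis together with monotonicity of $p$ and $\phi$. The first expectation is nonincreasing in $y$ and nondecreasing in $w$ and in each entry of $z$. The second is nondecreasing in $y$, nonincreasing in $w$, and independent of $z$. So $L$ is nonincreasing in $y$ and nondecreasing in all its other arguments.

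Let $z_{(1)}\ge\dots\ge z_{(m)}$ be the sorted entries of a nonempty list $z$. By Lemma 2,

$$\rho_{k+1}(y;z)=L(y;z_{(1)},\dots,z_{(m)})\quad\text{for } y\le z_{(1)}.$$

This quantity is zero at $y=z_{(1)}$. Hence $L\ge0$ for $y\le z_{(1)}$, and $L\le0$ for $y\ge z_{(1)}$, where the loss vanishes. Thus, for all $y$,

$$\rho_{k+1}(y;z)=\max\{0,\ L(y;z_{(1)},\dots,z_{(m)})\}.$$

Order statistics are nondecreasing in each entry of $z$, so all three properties hold for $k+1$. ∎

### F. Proof of Theorem 3

(i) Suppose inductively that $\rho_k\ge0$. The function $u\mapsto\rho_k(\phi(w);u)$ vanishes for $u\le\phi(w)$, so

$$b_k(w,y)=\int_{u>\phi(w)}\rho_k(\phi(w);u)\,p(y,du).$$

If $y<x\le w$, the range of integration lies in $(\phi(x),\infty)$. Then (11) gives $b_k(w,y)\le b_k(w,x)$. The induction step in the proof of Theorem 1 now applies and gives $\rho_{k+1}\ge0$.

(ii) Choose $y<x<u$ with $p(y,u)>p(x,u)$. Multiply all upward transition probabilities by $\varepsilon\in(0,1)$. Complete row $v$ of $\tilde p$ by placing the remaining mass on $v$ if $v\le x$ or $v=u$, and on $y$ otherwise. Take $g(v)=\mathbf 1\{v>x\}$ and start two arms at $(x,y)$.

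For fixed $T$, the probability of two or more upward moves is $O(\varepsilon^2)$. The priority rule observes the first arm until an upward move occurs. If that move occurs at time $t$ and is the only one, it yields $T-1-t$ when it lands on $u$, and at most $1$ otherwise. The rule therefore earns at most

$$\varepsilon\left[p(x,u)\binom T2+T\right]+O(\varepsilon^2).$$

Always observing the second arm earns at least $\varepsilon\,p(y,u)\binom T2-O(\varepsilon^2)$. Choose $T$ with $(p(y,u)-p(x,u))\binom T2>T$, and then take $\varepsilon$ small. ∎

### G. Proof of Theorem 4

We show by induction that

$$D_k(x,y;z)\ge0\quad\text{for all } x\ge y \text{ and all lists } z. \tag{14}$$

This implies $\rho_k\ge0$. For $k=1$, we have $D_1(x,y;z)=g(x)-g(y)$.

Assume (14) for $k$, and put

$$H(x,y;z)=E\,\rho_k(y;x^a,z)-E\,\rho_k(x;y^a,z).$$

This function is antisymmetric in $(x,y)$. We claim that it is nonnegative for $x>y$.

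Suppose first that no entry of $z$ exceeds $x$. By (13), $y^a\le x$ almost surely. The second term of $H$ then vanishes, and the first is nonnegative.

Otherwise write $z=(w,z')$, where $w>x$ is highest. Number the arms in states $x,y,w$ as $1,2,3$, and let $a_i$ apply $a$ to coordinate $i$. By (13), $x^a\le w$ and $y^a\le w$, so arm $3$ remains highest in both terms of $H$. Hence

$$H=a_1(Q_{k,3}-Q_{k,2})-a_2(Q_{k,3}-Q_{k,1}).$$

For a list $v$, put $W(v)=E\,J_{k-1}(v^q,A_{k-1})$. Since $p=aq$, we have $Q_{k,i}(v)=g_k(v_i)+a_iW(v)$. The operators $a_i$ commute. Substituting and canceling gives

$$H=g_k(x)-g_k(y)+a_3(a_1-a_2)W=E\,D_k(x,y;w^a,z')\ge0.$$

This proves the claim.

Since also $p=qa$, Lemma 1 gives $D_{k+1}(x,y;z)=E\,H(x^q,y^q;z^q,A_k)$. Let $\nu$ be the reference measure for $q$. By antisymmetry, this expectation equals

$$\iint_{u>v}\big[q(x,u)q(y,v)-q(x,v)q(y,u)\big]\,E\,H(u,v;z^q,A_k)\,\nu(du)\,\nu(dv).$$

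For $x\ge y$ both factors are nonnegative, which proves (14) for $k+1$. ∎

### H. Proof of Proposition 2

(i) By (6), $\rho_1$ is nonincreasing in its first argument and nondecreasing in the others. Since $p$ and $q$ are monotone, (7) gives $D_2(x,y;z)\ge0$ for $x\ge y$. This settles $T\le2$.

For two arms, suppose that $D_k(x,y)$ is nondecreasing in $x$ and nonincreasing in $y$, as it is for $k=1$. Since $D_k(x,x)=0$, we have $\rho_k(y;x)=\max\{0,D_k(x,y)\}$. Equation (7) then gives the same monotonicity for $D_{k+1}$. All losses are therefore nonnegative.

(ii) On $\mathbb Z$, let $q$ add $0$ or $-8$, and let $a$ add $-4$ or $-10$, each with probability $1/2$. Then $p=aq$ adds one of $-4,-10,-12,-18$ with equal probabilities. Take $g(x)=\mathbf 1\{x\ge-9\}$.

This gain comes from a terminal reward. The equation $(p-q)r=g$ is a linear recurrence that can be solved in both directions, and only finitely many states are reachable within the horizon.

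Put $F=q(1-g)$ and $G=p(1-g)$. Then

$$F(x)=\begin{cases}1,&x\le-10\\ 1/2,&-9\le x\le-2\\ 0,&x\ge-1,\end{cases}\qquad G(x)=\begin{cases}1,&x\le-6\\ 3/4,&-5\le x\le0\\ 1/2,&x=1.\end{cases}$$

For states $u\ge v\ge w$, we have $J_2(u,v,w)=2-C$, where

$$C=F(u)+G(u)F(v)F(w).$$

Start at $(1,0,-4)$ with $T=3$. The first two arms give the same immediate reward, $g_3(1)=g_3(0)=3/4$. Each choice has sixteen equally likely outcomes. The tables list $16C$, with the new state of the observed arm at the head of each column.

Observing the first arm:

| Other two arms | $-3$ | $-9$ | $-11$ | $-17$ |
|---|---|---|---|---|
| $(0,-4)$ | 3 | 3 | 6 | 6 |
| $(0,-12)$ | 6 | 6 | 12 | 12 |
| $(-8,-4)$ | 11 | 11 | 14 | 14 |
| $(-8,-12)$ | 14 | 16 | 24 | 24 |

Observing the second arm:

| Other two arms | $-4$ | $-10$ | $-12$ | $-18$ |
|---|---|---|---|---|
| $(1,-4)$ | 2 | 4 | 4 | 4 |
| $(1,-12)$ | 4 | 8 | 8 | 8 |
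| $(-7,-4)$ | 11 | 14 | 14 | 14 |
| $(-7,-12)$ | 14 | 24 | 24 | 24 |

The entries sum to $182$ and $181$, respectively. Hence $Q_{3,1}=522/256$ and $Q_{3,2}=523/256$, so the priority rule is not optimal. ∎

### I. Proof of Proposition 3

Let $\ell$ be the posterior log odds of an object, and put $\sigma=2\mu$. Given the class $\pm1$, a look adds to $\ell$ a Gaussian variable with mean $\pm\sigma^2/2$ and variance $\sigma^2$. Averaging over the class, the new log odds $u$ has density proportional to

$$e^{-(u-\ell)^2/(2\sigma^2)}\,\frac{\cosh(u/2)}{\cosh(\ell/2)}.$$

By symmetry, $|\ell|$ is a Markov state, and it determines the entropy. Its transition density on $[0,\infty)$ has the form $\alpha(\ell)\beta(u)\cosh(\ell u/\sigma^2)$. The derivative

$$\partial_u\log\cosh(\ell u/\sigma^2)=(\ell/\sigma^2)\tanh(\ell u/\sigma^2)$$

is nondecreasing in $\ell\ge0$. The kernel thus has a monotone likelihood ratio and is stochastically monotone. So is the kernel of $x=-|\ell|$.

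Take $q=I$ and let $r$ be the negative entropy of one object. The gain (3) is the mutual information between the class and one measurement. As a function of the class probability, it is concave and symmetric about $1/2$. It is therefore nondecreasing in $x$, and Theorem 2 applies. ∎

### J. Proof of Proposition 4

Take $\phi(x)=x+\Lambda$ and $x^p=x+\xi$. The kernels commute, $p$ is stochastically monotone, and the gain (3) is the function in the statement. Only a bounded interval of states is reachable within the horizon. We may therefore truncate $g$ outside it, preserving monotonicity, and apply Theorem 2.

For $r(x)=-x^2$, the gain is $2(\Lambda-E\xi)x+\Lambda^2-E\xi^2$, which is nondecreasing when $E\xi\le\Lambda$. ∎

### K. Proof of Proposition 5

Let $m$ be the number of measurements of an object that favor one class minus the number that favor the other. Take $x=-|m|$. One measurement changes $x$ by exactly one, according to a kernel $a$, so (13) holds. We have $q=(1-\gamma)I+\gamma a$ and $p=aq=qa$.

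The matrix $q$ is tridiagonal. The right side of (12) can therefore be positive only if $x=u=y+1$ and $v=y$. In that case it is at most $\gamma^2$, while the left side is $(1-\gamma)^2$. So $q$ is TP2.

Let $r(x)$ be the posterior probability of the likelier class. One measurement can strictly improve the decision only when $m=0$, so $(a-I)r=(\frac12-\varepsilon)\mathbf 1\{x=0\}$, as in [16, (107)]. Hence

$$g(x)=q(a-I)r(x)=(\tfrac12-\varepsilon)\,q(x,0).$$

Now $q(0,0)=1-\gamma\ge\gamma\ge q(-1,0)$, and $q(x,0)=0$ for $x\le-2$. The gain is nondecreasing, and Theorem 4 applies. ∎
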